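# Risk averse submodular maximization with a portfolio of few sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional value-at-risk of a stochastic monotone submodular utility is inapproximable by a single set, but approximable by a large portfolio of sets. We determine what a portfolio of a fixed number $m$ of sets can guarantee against the best single set, for finitely many equally likely scenarios under a cardinality constraint. The answer is the optimal utility multiplied by an independent random factor $\mathrm{Bin}(m,1-1/e)/m$. In the sense of second-order stochastic dominance, this is attainable in randomized polynomial time, up to an arbitrarily small fraction of the mean, and raising the constant $1-1/e$ is NP-hard. Assuming $\mathrm P\ne\mathrm{NP}$, we also obtain the exact approximation threshold for every fixed $m$ and every fixed, efficiently computable spectral risk measure.

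*Keywords:* submodular function, conditional value-at-risk, portfolio, stochastic dominance, computational complexity

## 1. Introduction

Let $V$ be a finite set and let $\Omega$ consist of $N$ equally likely scenarios. A *stochastic submodular utility* is a function $f:2^V\times\Omega\to\{0,1,\dots,M\}$ such that every $f(\cdot,\omega)$ is monotone and submodular. It is given by a value oracle, and the input size is $n=|V|+N+\log(M+1)$. We write $f(X)$ for the random variable $f(X,\cdot)$. Given a family $\mathcal I\subseteq 2^V$ and a risk measure $\rho$, a risk averse decision maker wants to solve

$$\text{maximize } \rho(f(X))\quad\text{subject to } X\in\mathcal I. \tag{1}$$

The basic case is the *cardinality constraint* $\mathcal I=\{X:|X|\le k\}$. If $\rho$ is the expectation, the greedy algorithm has ratio $1-1/e$ [2]. If $\rho$ is the conditional value-at-risk (CVaR) at a confidence level $\alpha>1-1/e$, Maehara [1] ruled out every multiplicative guarantee under a standard complexity assumption.

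The known remedy is to spread the investment over many feasible sets [3, 4, 5]. An *$m$-portfolio* $P$ consists of sets $X_1,\dots,X_m\in\mathcal I$, not necessarily distinct, and nonnegative weights $w_j$ with sum one. Its utility is

$$f(P,\omega)=\sum_{j=1}^m w_jf(X_j,\omega).$$

It is *uniform* if all weights equal $1/m$. In the known guarantees, the number of sets grows with the required accuracy. Each set, however, is a campaign or a sensor layout that must be operated, so small $m$ matters.

**Example 1.1.** *In the hard instances of [1], $\omega$ is a random vertex of a graph, and $f(X,\omega)$ indicates whether $X$ dominates $\omega$. Suppose that a dominating set of size $k$ exists. Its utility is identically one, so no portfolio is better. Yet it is hard to find even one feasible set with positive CVaR at level $0.95$.*

*Now run the greedy algorithm three times, each time on the vertices not yet dominated. The three sets together dominate at least a fraction $1-e^{-3}>0.95$ of the graph, so their uniform portfolio has positive CVaR.*

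Here diversification does not improve the optimum. It compensates for our inability to compute it. We ask how large this compensation is, for each $m$ and for general utilities and risk measures.

### Contributions

Let $B_m$ be distributed as $\mathrm{Bin}(m,1-1/e)/m$, independently of $\omega$. The following results are for fixed $m$ and a cardinality constraint.

- In randomized polynomial time, we compute a list of uniform $m$-portfolios. For every feasible $X$, one of them dominates $B_mf(X)$ in the second order, up to an additive $\varepsilon\mathbf E[f(X)]$ (Section 4). It is as if we bought $m$ shares of the optimal set, each of which defaults independently with probability $1/e$.
- It is NP-hard to lower this default probability, even with arbitrary weights. This holds separately for every nonzero distribution of the optimal utility (Section 5).
- For every fixed spectral risk measure, we give a formula for the best polynomial time ratio of an $m$-portfolio to the optimum of (1). For CVaR at level $\alpha$, compared with the optimum at a level $\bar\alpha>\alpha$, a positive ratio is achievable exactly when $m\ge\ln(\bar\alpha/(\bar\alpha-\alpha))$. Both statements assume $\mathrm P\ne\mathrm{NP}$ (Section 3).

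## 2. Risk measures and stochastic dominance

All utilities below are nonnegative random variables with finitely many values. Put

$$K_W(t)=\mathbf E[\min\{W,t\}]=\int_0^t\mathbf P\{W>s\}\,ds.$$

We write $W\succeq W'$ if $K_W(t)\ge K_{W'}(t)$ for all $t\ge0$. This is *second-order stochastic dominance*. Equivalently, $\mathbf E[u(W)]\ge\mathbf E[u(W')]$ for every nondecreasing concave $u$. The relation is preserved by adding, or multiplying by, an independent nonnegative variable.

A *risk measure*, with larger values preferred, is a functional $\rho$ such that $W\succeq W'$ implies $\rho(W)\ge\rho(W')$, and $\rho(aW+c)=a\rho(W)+c$ for $a,c\ge0$. Up to sign, this includes all law-invariant coherent risk measures [8].

Let $g:[0,1]\to[0,1]$ be convex and nondecreasing, with $g(0)=0$ and $g(1)=1$. The associated *spectral risk measure* [7] is

$$\rho_g(W)=\int_0^\infty g(\mathbf P\{W>s\})\,ds.$$

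The choice $g(p)=(p-\alpha)^+/(1-\alpha)$ gives $\mathrm{CVaR}_\alpha$. The indicator of $p=1$ gives the worst case, which we denote by $\mathrm{CVaR}_1$. The choice $g(p)=p^2$ gives the expected minimum of two independent outcomes.

If $g(p)=\sum_l a_l(p-\alpha_l)^+$ with $a_l\ge0$, then

$$\rho_g(W)=\sum_l a_l\max_{t_l\ge0}\{K_W(t_l)-\alpha_lt_l\}. \tag{2}$$

The $l$-th maximum is attained at the least $t\ge0$ with $\mathbf P\{W>t\}\le\alpha_l$. This is the representation of CVaR by an auxiliary function [1, 6], applied to each term.

**Proposition 2.1.**

(a) *Every $\rho_g$ is a risk measure and is superadditive.*

(b) *If $K_W\ge K_{W'}-\eta$ and $\mathbf P\{W'=0\}\ge\kappa>0$, then $W+\eta/\kappa\succeq W'$.*

*Proof.* (a) The affine property is immediate. The other two properties involve only finitely many values of $g$, so we may replace $g$ by a piecewise linear interpolant. They then follow from (2) and the inequality $\min\{W+W',t+t'\}\ge\min\{W,t\}+\min\{W',t'\}$.

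(b) Let $c=\eta/\kappa$. For $t\le c$ we have $K_{W+c}(t)=t\ge K_{W'}(t)$. Since $K_{W'}$ has slope at most $1-\kappa$, for $t>c$ we have

$$K_{W+c}(t)=c+K_W(t-c)\ge c+K_{W'}(t)-c(1-\kappa)-\eta=K_{W'}(t).\qquad\square$$

Let $B_{m,\gamma}$ be distributed as $\mathrm{Bin}(m,\gamma)/m$, independently of all other variables, so that $B_m=B_{m,1-1/e}$. Call $Z$ *admissible* if it has integer values and rational probabilities and is not identically zero. For risk measures $\rho$ and $\bar\rho$, define

$$\beta_m(\rho,\bar\rho)=\inf\left\{\frac{\rho(B_mZ)}{\bar\rho(Z)}: Z\text{ admissible},\ \bar\rho(Z)>0\right\},\qquad \beta_m(\rho)=\beta_m(\rho,\rho).$$

**Proposition 2.2.** *Let $\tau_i=\mathbf P\{B_m\ge i/m\}$. Then*

$$\beta_m(\rho_g,\rho_{\bar g})=\inf_{p:\ \bar g(p)>0}\ \frac{1}{m\,\bar g(p)}\sum_{i=1}^m g(p\tau_i). \tag{3}$$

*Proof.* The quotient in (3) is the ratio for a Bernoulli variable $Z$ with mean $p$. Rational $p$ suffice because $g$ and $\bar g$ are continuous on $[0,1)$.

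A general $Z$ is a positive combination $\sum_l c_lZ_l$ of indicators of nested events. We have $\rho_{\bar g}(Z)=\sum_l c_l\rho_{\bar g}(Z_l)$ by definition, and $\rho_g(B_mZ)\ge\sum_l c_l\rho_g(B_mZ_l)$ by superadditivity. Hence $Z$ gives no smaller ratio. $\square$

## 3. Approximability by portfolios

Our first main result does not refer to any particular risk measure.

**Proposition 3.1.** *Fix $m\ge1$, and let $\mathcal I$ be a cardinality constraint.*

(a) *For fixed $\varepsilon>0$, a randomized polynomial time algorithm outputs a list of uniform $m$-portfolios with the following property. With probability at least $3/4$, for every $X\in\mathcal I$ the list contains a $P$ with*
$$f(P)+\varepsilon\mathbf E[f(X)]\succeq B_mf(X).$$

(b) *For fixed $0<\gamma<1-1/e$, the same holds with the conclusion $f(P)\succeq B_{m,\gamma}f(X)$ and running time $n^{O(\log^2n)}$.*

(c) *Fix $1-1/e<\gamma<1$ and an admissible $Z$. It is NP-hard to distinguish instances in which some $X\in\mathcal I$ has $f(X)$ distributed as $Z$ from instances in which every $m$-portfolio, with any weights, satisfies $B_{m,\gamma}Z\succeq f(P)$.*

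For a spectral measure, a different algorithm avoids both the additive error and the randomness, and it handles other constraints. A *$\gamma$-oracle* for $\mathcal I$ is a deterministic polynomial time $\gamma$-approximation algorithm for maximizing nonnegative monotone submodular functions over $\mathcal I$, where $\gamma$ is rational. For a cardinality constraint, the greedy algorithm has $\gamma=1-(1-1/k)^k>1-1/e$ [2].

In algorithmic statements we assume that the risk measure can be evaluated in polynomial time, and that the values $g(i/N)$ are rational.

**Proposition 3.2.** *Suppose that $\mathcal I$ has a $\gamma$-oracle. Let $\mu$ be the smallest positive value among the $g(i/N)$, and let $0<\varepsilon<1$. A uniform $m$-portfolio $P$ with*

$$\rho_g(f(P))\ge(1-\varepsilon)\max_{X\in\mathcal I}\rho_g(B_{m,\gamma}f(X))$$

*can be found deterministically in time $\mathrm{poly}(n,m)\cdot(2/(\varepsilon\mu))^{O(1/\varepsilon)}$.*

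We say that an algorithm has *ratio $\beta$ for $(\rho,\bar\rho)$* if it outputs an $m$-portfolio with $\rho(f(P))\ge\beta\max_{X\in\mathcal I}\bar\rho(f(X))$. The two propositions determine the best ratio.

**Proposition 3.3.** *Fix $m\ge1$, $\varepsilon>0$, and the risk measures, and let $\mathcal I$ be a cardinality constraint.*

(a) *If $\rho$ is spectral, ratio $(1-\varepsilon)\beta_m(\rho)$ for $(\rho,\rho)$ is achievable in deterministic polynomial time. So is ratio $(1-\varepsilon)\beta_m(\mathrm{CVaR}_\alpha,\bar\rho)$ for $(\mathrm{CVaR}_\alpha,\bar\rho)$, for rational $\alpha$ and any $\bar\rho$.*

(b) *If $\rho\ge c\,\mathbf E$ for a constant $c>0$, ratio $\beta_m(\rho)-\varepsilon$ for $(\rho,\rho)$ is achievable in randomized polynomial time.*

(c) *For any $\rho$ and $\bar\rho$, no polynomial time algorithm has a constant ratio above $\beta_m(\rho,\bar\rho)$ unless $\mathrm P=\mathrm{NP}$. For randomized algorithms, the same holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

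(d) *Let $0<\alpha\le\bar\alpha\le1$ be rational, and assume $\mathrm P\neq\mathrm{NP}$. A positive constant ratio for $(\mathrm{CVaR}_\alpha,\mathrm{CVaR}_{\bar\alpha})$ is achievable in polynomial time if and only if $\bar\alpha(1-e^{-m})\ge\alpha$.*

*Proof.* (a) By Proposition 3.2, it suffices to show that $1/\mu$ is polynomial in $N$. This is clear for CVaR with rational $\alpha$. For the first claim we may assume $\beta=\beta_m(\rho_g)>0$. Then (3) gives $g(\tau_1p)\ge\beta g(p)$, so $g(\tau_1^r)\ge\beta^r$ for all $r$. Since $\tau_1<1$, we obtain $g(1/N)\ge N^{-O(1)}$.

(b) Take the best portfolio in the list of Proposition 3.1(a), run with accuracy $c\varepsilon$.

(c) Suppose that the ratio is $\beta>\beta_m(\rho,\bar\rho)$. Choose an admissible $Z$ with $\rho(B_mZ)<\beta\bar\rho(Z)$. For $\gamma=1-1/e+\Delta$, a monotone coupling gives $K_{B_mZ}\ge K_{B_{m,\gamma}Z}-\Delta\mathbf E[Z]$. By Proposition 2.1(b),

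$$\rho(B_{m,\gamma}Z)\le\rho(B_mZ)+\Delta\mathbf E[Z]/(1-\gamma)^m.$$

Choose a rational $\gamma>1-1/e$ for which the right side is below $\beta\bar\rho(Z)$. In the first case of Proposition 3.1(c), the output of the algorithm then violates $B_{m,\gamma}Z\succeq f(P)$. This relation can be tested in polynomial time, so the two cases can be distinguished.

(d) By (3), the threshold is positive exactly when $\bar\alpha\tau_1\ge\alpha$, where $\tau_1=1-e^{-m}$. Equality cannot occur because $\tau_1$ is irrational. Now apply (a) and (c). $\square$

Some values of the threshold are as follows.

| $\rho$ | $\bar\rho$ | $m=1$ | $2$ | $3$ | $4$ | $5$ | $m\to\infty$ |
|---|---|---|---|---|---|---|---|
| $g(p)=p^2$ | same | 0.400 | 0.454 | 0.483 | 0.501 | 0.514 | 0.632 |
| $\mathrm{CVaR}_{0.5}$ | $\mathrm{CVaR}_1$ | 0.264 | 0.365 | 0.429 | 0.434 | 0.466 | 0.632 |
| $\mathrm{CVaR}_{0.95}$ | $\mathrm{CVaR}_{0.99}$ | 0 | 0 | 0 | 0.158 | 0.173 | 0.632 |

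**Remark 3.4.** Formula (3) gives $\beta_m(\mathrm{CVaR}_\alpha,\mathrm{CVaR}_1)=\mathrm{CVaR}_\alpha(B_m)$. For $m=1$ and $\alpha<1-1/e$, this is the solution $\beta$ of $(1-\alpha)(1-\beta)=1/e$, which is the boundary found in [1]. Thus that bound is the first in a sequence of exact thresholds. On the other hand, part (d) shows that no fixed number of sets approximates CVaR at an unchanged positive confidence level.

## 4. Algorithms

The main difficulty is that we do not know the utility of the optimal set in the individual scenarios, and there are too many scenarios to guess it. We therefore let a linear program choose a *distribution* for this value in each scenario. The next lemma shows that this relaxation loses nothing.

**Lemma 4.1.** *Let $Y$, $Z$, and $S_r\sim\mathrm{Bin}(r,\gamma)$ be independent, and suppose that $K_Y\ge\gamma K_Z$. Then $Y+S_{r-1}Z\succeq S_rZ$ for all $r\ge1$. Consequently, the average of $m$ independent copies of $Y$ dominates $B_{m,\gamma}Z$.*

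*Proof.* The hypothesis says that $Y\succeq\xi Z'$, where $\xi$ is Bernoulli with mean $\gamma$, $Z'$ is a copy of $Z$, and both are independent of everything else. Hence $Y+S_{r-1}Z\succeq\xi Z'+S_{r-1}Z$.

Condition on $\xi=a$ and $S_{r-1}=b$. The variable $aZ'+bZ$ is a convex combination of $(a+b)Z'$ and $(a+b)Z$, which have the same distribution. By Jensen's inequality it dominates $(a+b)Z$. This proves the first claim, and the second follows by induction. $\square$

For a rational $\varepsilon>0$, let $\Gamma_\varepsilon$ consist of $0$ and the powers of $1+\varepsilon$ in $[1,M]$. If $Z$ takes values in $\Gamma_\varepsilon$, it suffices to check $K_Y\ge\gamma K_Z$ on $\Gamma_\varepsilon$. Indeed, $K_Y$ is concave and nondecreasing, while $K_Z$ is linear between grid points and constant after the last one.

### 4.1. One spectral risk measure

**Lemma 4.2.** *Let $u(x)=\sum_l a_l\min\{x,t_l\}$ with rational $a_l,t_l\ge0$. Given a $\gamma$-oracle, we can find a uniform $m$-portfolio $P$ with*

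$$\mathbf E[u(f(P))]\ge\max_{X\in\mathcal I}\mathbf E\left[u\left(\frac{B_{m,\gamma}f(X)}{1+\varepsilon}\right)\right]$$

*in time polynomial in $n$, $m$, $1/\varepsilon$, and the encoding length of $u$.*

*Proof.* Let $X^*$ attain the maximum, and let $z^*_\omega$ be $f(X^*,\omega)$ rounded down to $\Gamma=\Gamma_\varepsilon$. Put $\psi(z)=\mathbf E[u(B_{m,\gamma}z)]$ and $\Psi^*=\frac1N\sum_\omega\psi(z^*_\omega)$. It suffices to reach the value $\Psi^*$.

Consider the following linear program, whose variables are a distribution $\pi$ on $\mathcal I$ and distributions $\nu_\omega$ on $\Gamma$:

$$\begin{aligned}\text{maximize }\ &\frac1N\sum_{\omega,z}\nu_\omega(z)\psi(z)\\ \text{subject to }\ &\gamma\sum_z\nu_\omega(z)\min\{z,t\}\le\sum_X\pi(X)\min\{f(X,\omega),t\}\qquad(\omega\in\Omega,\ t\in\Gamma).\end{aligned} \tag{4}$$

*Rounding.* Take a feasible solution in which $\pi$ has polynomial support, and let $Z_\omega\sim\nu_\omega$. Define

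$$\Phi_j=\frac1N\sum_\omega\mathbf E\left[u\left(\frac{f(X_1,\omega)+\dots+f(X_j,\omega)+S_{m-j}Z_\omega}{m}\right)\right].$$

Then $\Phi_0$ is the objective value and $\Phi_m=\mathbf E[u(f(P))]$. If $X_1,\dots,X_{j-1}$ are fixed and $X_j$ is drawn from $\pi$, Lemma 4.1, applied in each scenario, gives $\mathbf E[\Phi_j]\ge\Phi_{j-1}$. Since $\Phi_j$ is computable in polynomial time, we can choose each $X_j$ from the support of $\pi$ so that $\Phi_j\ge\Phi_{j-1}$.

*Solving.* We use the ellipsoid method [9] with approximate separation, as in [10]. The dual of (4) has free variables $a,b_\omega$ and variables $\lambda_{\omega t}\ge0$. With $\varphi_\omega(x)=\sum_t\lambda_{\omega t}\min\{x,t\}$, it minimizes $a+\sum_\omega b_\omega$ subject to

$$a\ge\sum_\omega\varphi_\omega(f(X,\omega))\quad(X\in\mathcal I),\qquad b_\omega\ge\frac{\psi(z)}N-\gamma\varphi_\omega(z)\quad(\omega\in\Omega,\ z\in\Gamma).$$

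Add the constraint $a+\sum_\omega b_\omega\le c$. The function $X\mapsto\sum_\omega\varphi_\omega(f(X,\omega))$ is monotone submodular. We test the first family of constraints only at the set that the oracle returns for this function, and we test all other constraints directly.

If a point passes, then $a\ge\gamma\sum_\omega\varphi_\omega(z_\omega^*)$. Adding the constraints for $(\omega,z_\omega^*)$ gives $c\ge\Psi^*$. If no point passes, the method certifies infeasibility using polynomially many sets. By duality, (4) restricted to these sets has value greater than $c$.

We can compute a common denominator $D$, of polynomial encoding length, for all possible values of $\Psi^*$ and $\mathbf E[u(f(P))]$. Bisection on $c$ yields a solution of (4) with polynomial support and value greater than $\Psi^*-1/D$. The rounded portfolio therefore has value at least $\Psi^*$. $\square$

*Proof of Proposition 3.2.* We enumerate the parameters $t_l$ in (2), in the manner used for ordered objectives in [11]. It suffices to obtain the factor $1-4\varepsilon$ for small rational $\varepsilon$.

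Interpolate $g$ linearly between the multiples of $1/N$, and round each positive slope down to a power of $1+\varepsilon$. The positive slopes were in $[N\mu,N]$, so the result has the form

$$\tilde g(p)=\sum_{l=0}^d a_l(p-\alpha_l)^+,\qquad d=O(\varepsilon^{-1}\log(2/\mu)),$$

where $a_l>0$ and $\alpha_0<\dots<\alpha_d$ are multiples of $1/N$. By convexity, $\rho_{\tilde g}\ge\rho_g/(1+\varepsilon)$ on all variables. On functions of $\omega$ alone, $\rho_{\tilde g}\le\rho_g$.

Let $X^*$ attain the maximum in the proposition. Put $W=B_{m,\gamma}f(X^*)/(1+\varepsilon)$ and $R=\rho_{\tilde g}(W)$. Let $q_0\ge\dots\ge q_d$ be the maximizers specified after (2). For $s<q_1$ we have $\mathbf P\{W>s\}>\alpha_1\ge\alpha_0+1/N$, so $R\ge q_1\mu/(1+\varepsilon)$.

Set $t_l=0$ if $q_l\le\varepsilon R$. Otherwise, let $t_l$ be $q_l$ rounded down to a power of $1+\varepsilon$. The discarded terms of (2) sum to at most $\varepsilon R\sum_l a_l(1-\alpha_l)\le\varepsilon R$. Every other term loses a factor of at most $1+\varepsilon$, because it is concave in $t_l$ and vanishes at zero. Hence

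$$\sum_l a_l(K_W(t_l)-\alpha_lt_l)\ge(1-2\varepsilon)R. \tag{5}$$

Each of $t_0$ and $t_1$ has $O(\varepsilon^{-1}\log(2mM))$ possible values. The nonzero terms of the nonincreasing sequence $t_1,\dots,t_d$ lie among $L=O(\varepsilon^{-1}\log(2/(\varepsilon\mu)))$ consecutive powers. Given $t_0$ and $t_1$, there are thus at most $2^{d+L}$ candidate sequences.

Apply Lemma 4.2 to every candidate and keep the best portfolio. For the candidate above, (2) and (5) give

$$\rho_g(f(P))\ge\mathbf E[u(f(P))]-\sum_l a_l\alpha_lt_l\ge(1-2\varepsilon)R\ge(1-4\varepsilon)\rho_g(B_{m,\gamma}f(X^*)).\qquad\square$$

### 4.2. All risk measures at once

To obtain dominance we must control several truncation levels together. We combine Lemma 4.1 with the approach of Chekuri, Vondrák, and Zenklusen [12] to multiple objectives: guess the large elements, solve a linear program in each greedy step, and use concentration.

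**Lemma 4.3.** *Fix $m$ and $\eta>0$, and let $\mathcal I$ be a cardinality constraint. Given $d$, a randomized algorithm outputs a list of uniform $m$-portfolios in time $n^{O(d^2)}$. For each $X^*\in\mathcal I$ and each choice of $s_1,\dots,s_d\ge0$, with probability at least $1/2$ the list contains a $P$ with*

$$K_{f(P)}(s_l)\ge(1-\eta)G(s_l)\quad(l=1,\dots,d),\qquad\text{where } G=K_{B_mf(X^*)}.$$

*Proof.* It suffices to obtain the factor $1-O(\eta)$ for rational $\eta\le1/5$. Both $K_{f(P)}$ and $G$ are linear on $[0,1/m]$, and $G$ is constant beyond $\max_\omega f(X^*,\omega)$. We may therefore assume that $G\not\equiv0$ and that $1/m\le s_l\le\max_\omega f(X^*,\omega)$.

*Guessing.* Fix a rational $\gamma<1-1/e$ with $\mathbf P\{B_{m,\gamma}\ge i/m\}\ge(1-\eta)\tau_i$ for all $i$. Let $z^*_\omega$ be $f(X^*,\omega)$ rounded down to $\Gamma=\Gamma_\eta$, and put

$$\psi_t(z)=\mathbf E[\min\{B_{m,\gamma}z,t\}],\qquad\tilde G(t)=\frac1N\sum_\omega\psi_t(z^*_\omega)\ge(1-2\eta)G(t).$$

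Round $s_l$ down to a power $t_l$ of $1+\eta$, and round $\tilde G(t_l)$ down to a power $c_l$ of $1+\eta$. Then

$$c_l\ge(1-O(\eta))G(s_l),\qquad 2c_l\ge G(t_l)\ge 2^{-m}t_l/N. \tag{6}$$

Let $h_l(X)=\mathbf E[\min\{f(X)/m,t_l\}]$ and $\theta=\eta^2/(8d)$. Since $\tau_1\ge1/2$, we have $h_l(X^*)\le2G(t_l)\le4c_l$. Starting from $A=\emptyset$, repeatedly add to $A$ an element of $X^*$ that raises some $h_l$ by more than $\theta c_l$. This stops with $|A|\le4d/\theta$. At that point $X^*$ is contained in

$$V'=\{v\in V: h_l(A\cup\{v\})-h_l(A)\le\theta c_l\text{ for all }l\}.$$

The algorithm tries all $n^{O(d^2)}$ possibilities for the $t_l$, the $c_l$, the set $A$, and $r=|X^*\setminus A|\le k-|A|$. We analyze the correct guess. If $r=0$, then $m$ copies of $A$ suffice, so assume $r\ge1$.

*Greedy steps.* We construct distributions $\pi_1,\dots,\pi_r$ on $V'$. They define random sets $R_i=A\cup\{v_1,\dots,v_i\}$, where the $v_i\sim\pi_i$ are independent. Put $L_i(\omega,t)=\mathbf E[\min\{f(R_i,\omega),t\}]$, with $\omega$ held fixed. In step $i$ we find $\pi_i$ and distributions $\nu^i_\omega$ on $\Gamma$ such that

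$$L_i(\omega,t)\ge\left(1-\frac1r\right)L_{i-1}(\omega,t)+\frac1r\sum_z\nu^i_\omega(z)\min\{z,t\}-4\delta t\qquad(\omega\in\Omega,\ t\in\Gamma), \tag{7}$$

$$\frac1N\sum_{\omega,z}\nu^i_\omega(z)\psi_{t_l}(z)\ge c_l\qquad(l=1,\dots,d). \tag{8}$$

Here $\delta$ is a sufficiently small constant multiple of $1/(kN)$.

These constraints are linear in $(\pi_i,\nu^i)$. By submodularity they hold, even with $\delta=0$, when $\pi_i$ is uniform on $X^*\setminus A$ and $\nu^i_\omega$ is concentrated at $z^*_\omega$. We estimate $L_{i-1}(\omega,t)$ and the coefficients of $\pi_i$ within $\delta t$ by sampling, and solve the estimated system with slack $2\delta t$. By Hoeffding's inequality, polynomially many samples make all estimates in all steps accurate with probability at least $3/4$. In that event, each estimated system is feasible and its solutions satisfy (7) and (8).

*Expectation.* Let $Z_\omega$ follow the mixture of the $\nu^i_\omega$ with weights proportional to $(1-1/r)^{r-i}$. Put $\delta'=4r\delta$. Iterating (7) gives

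$$L_r(\omega,t)\ge(1-1/e)K_{Z_\omega}(t)-\delta't\qquad(t\in\Gamma).$$

Let $Y_\omega$ equal $M$ with probability $\delta'$ and $f(R_r,\omega)$ otherwise. On $\Gamma$, and hence everywhere,

$$K_{Y_\omega}\ge(1-\delta')(1-1/e)K_{Z_\omega}\ge\gamma K_{Z_\omega}.$$

Let $P$ consist of $m$ independent copies of $R_r$, and put $H_l=\frac1N\sum_\omega\min\{f(P,\omega),t_l\}$. Passing from $m$ copies of $Y_\omega$ to $m$ copies of $f(R_r,\omega)$ changes the outcome with probability at most $m\delta'$. By Lemma 4.1, (8), and (6),

$$\mathbf E[H_l]\ge c_l-m\delta't_l\ge(1-\eta)c_l.$$

*Concentration.* The variable $H_l$ depends on $mr$ independent draws, and it is a monotone submodular function of the set of draws that are used. Let $\Delta_i$ be its decrease when the $i$-th draw is deleted. Submodularity gives $\sum_i\Delta_i\le H_l$. It also bounds $\Delta_i$ by the marginal value of the drawn element for $h_l$ at $A$, so $0\le\Delta_i\le\theta c_l$.

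The Efron–Stein inequality [13] now gives

$$\mathrm{Var}[H_l]\le\sum_i\mathbf E[\Delta_i^2]\le\theta c_l\mathbf E[H_l].$$

By Chebyshev's inequality, $H_l<(1-\eta)\mathbf E[H_l]$ has probability at most $2\theta/\eta^2=1/(4d)$. Thus, with overall probability at least $1/2$, we have $K_{f(P)}(s_l)\ge H_l\ge(1-\eta)^2c_l$ for all $l$. Together with (6), this proves the lemma. $\square$

*Proof of Proposition 3.1(a) and (b).* We choose levels $s_l$ for each $X^*$. After $|V|+2$ independent runs of Lemma 4.3, the combined list succeeds for all $X^*$ with probability at least $3/4$.

(a) Let $d=\lceil1/\eta\rceil$, and choose $s_l$ with $G(s_l)=(l/d)G(\infty)$. By monotonicity, $K_{f(P)}\ge G-2\eta\mathbf E[f(X^*)]$. Apply Proposition 2.1(b) with $\kappa=e^{-m}$, taking $\eta\le\varepsilon e^{-m}/2$.

(b) The nonzero slopes of $G$ lie in $[2^{-m}/N,1]$. Hence the range where $G$ increases splits into $d=O(\log n)$ intervals, on each of which the slope varies by a factor of at most $1+\eta$. Let the $s_l$ be their endpoints.

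On each interval, the chord of $G$ is at least $G/(1+\eta)$. Since $K_{f(P)}$ is concave and nondecreasing, $K_{f(P)}\ge(1-2\eta)G$ everywhere. For the given $\gamma<1-1/e$, choose $\eta$ so that $\mathbf P\{B_{m,\gamma}\ge i/m\}\le(1-2\eta)\tau_i$ for $i=1,\dots,m$. Then $(1-2\eta)G\ge K_{B_{m,\gamma}f(X^*)}$. $\square$

## 5. Hardness of portfolio problems

The hardness of maximum coverage limits how often each set succeeds. For Proposition 3.1(c), we must also prevent the $m$ sets from insuring one another by failing in different scenarios. We reduce from the following problem.

**Problem 5.1 (Label Cover).** *We are given a biregular bipartite graph with sides $U_1,U_2$, alphabets $\Sigma_1,\Sigma_2$, and a map $\phi_{xy}:\Sigma_1\to\Sigma_2$ for each edge $xy$. Label each $U_i$ by $\Sigma_i$ so as to satisfy as many edges as possible, where $xy$ is satisfied if $\phi_{xy}$ maps the label of $x$ to the label of $y$.*

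**Theorem 5.2 (Arora et al. [14], Raz [15]; see [16] for regularity).** *For every $s>0$, there are alphabets of constant size for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $s$ can be satisfied.*

The construction is a variant of Feige's [16]. We replace left vertices by $\ell$-tuples, which forces every set to spread its budget almost evenly over $U_2$. The constants $\eta$, $s$, and $\ell$ will be chosen in this order.

Let $V=U_1^\ell\times\Sigma_1^\ell$ and $k=|U_1|^\ell$. A *probe* at $y\in U_2$ is a pair $(\mathbf x,i)$ such that $\mathbf x\in U_1^\ell$ and $x_iy$ is an edge. A scenario consists of a uniform $y\in U_2$ and, independently for each $\sigma\in\Sigma_2$, a uniform probe at $y$. There are polynomially many scenarios, and they are equally likely by regularity.

An element $(\mathbf x,\mathbf a)\in V$ *hits* $\sigma$ if the probe of $\sigma$ has the form $(\mathbf x,i)$ and $\phi_{x_iy}(a_i)=\sigma$. Define

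$$f_0(X,\omega)=\begin{cases}1,&\text{some element of }X\text{ hits some }\sigma,\\0,&\text{otherwise.}\end{cases}$$

This function is monotone submodular in $X$. The final utility is $f=Zf_0$, with $Z$ realized on an independent uniform space of constant size. Since dominance is preserved under this multiplication, it suffices to treat $Z=1$.

**Case 1 (all edges can be satisfied).** Take every tuple $\mathbf x$ together with the labels of its coordinates. These $k$ elements hit the label of $y$ in every scenario, so their utility is identically one.

**Case 2 (at most a fraction $s$ can be satisfied).** Fix $X$ with $|X|\le k$. Let $p_X(y,\sigma)$ be the probability, given $y$, that $X$ hits $\sigma$. We first show that

$$\mathbf E_y\Big[\max_\sigma p_X(y,\sigma)\Big]\le2\sqrt s,\qquad \mathbf P_y\Big\{\sum_\sigma p_X(y,\sigma)>1+\eta\Big\}\le\frac{|\Sigma_2|}{\ell\eta^2}. \tag{9}$$

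By regularity, a uniform probe $(\mathbf x,i)$ at a uniform $y$ is uniform on $U_1^\ell\times\{1,\dots,\ell\}$. Given the probe, $y$ is a uniform neighbor of $x_i$. Let $c(\mathbf x)$ count the elements of $X$ with first component $\mathbf x$, so that $\mathbf E[c(\mathbf x)]\le1$.

For the first bound, label each $y$ by a maximizing $\sigma$. Let $\mathrm{val}(x)$ be the largest fraction of the edges at $x$ that one label of $x$ then satisfies. Its average is at most $s$. The event $c(\mathbf x)>s^{-1/2}$ has probability at most $\sqrt s$. Given any other probe, the label of $y$ is hit with probability at most $s^{-1/2}\mathrm{val}(x_i)$. Averaging gives the bound.

For the second bound, let $c'=\min\{c,|\Sigma_2|\}$. A given probe produces a hit for at most $c'(\mathbf x)$ values of $\sigma$, so $\sum_\sigma p_X(y,\sigma)\le\mathbf E[c'(\mathbf x)\mid y]$. Put $c_i(x)=\mathbf E[c'(\mathbf x)\mid x_i=x]$ for uniform $\mathbf x$. The centered variables $c_i(x_i)$ are projections of $c'$ onto mutually orthogonal subspaces. Therefore

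$$\sum_{i=1}^\ell\mathrm{Var}[c_i]\le\mathrm{Var}[c']\le|\Sigma_2|.$$

Now $\mathbf E[c'(\mathbf x)\mid y]$ is the average of $c_i(x)$ over all $i$ and all neighbors $x$ of $y$. Its mean is at most one, and by Jensen's inequality its variance is at most $|\Sigma_2|/\ell$. Chebyshev's inequality completes the proof of (9).

Next, fix a portfolio $P$ with sets $X_j$ and weights $w_j$. Call $y$ *good* if, for every $j$,

$$\max_\sigma p_{X_j}(y,\sigma)\le\eta/m\qquad\text{and}\qquad\sum_\sigma p_{X_j}(y,\sigma)\le1+\eta.$$

By (9), the fraction of vertices that are not good is at most $2m^2\sqrt s/\eta+m|\Sigma_2|/(\ell\eta^2)$. Choose $s$, and then $\ell$, to make this at most $\eta$.

Condition on a good $y$. The sets $J_\sigma=\{j:X_j\text{ hits }\sigma\}$ are independent, and $p_\sigma=\mathbf P\{J_\sigma\ne\emptyset\}\le\eta$. For $t\ge0$, define the monotone submodular function $h(J)=\min\{\sum_{j\in J}w_j,t\}$. Then

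$$\min\{f_0(P),t\}=h\Big(\bigcup_\sigma J_\sigma\Big).$$

We make three changes, none of which decreases the expectation of this quantity.

First, for each $\sigma$ with $p_\sigma>0$, replace $J_\sigma$ by the union of a Poisson number of independent copies of $J_\sigma$, each conditioned to be nonempty. Take the Poisson mean to be $-\ln(1-p_\sigma)\le p_\sigma/(1-\eta)$. The new set can be coupled to contain the old one. By Poisson splitting, the whole union is now formed by adding each nonempty $T\subseteq\{1,\dots,m\}$ independently with probability $1-e^{-r_T}$, where the rates satisfy

$$\sum_{T\ni j}r_T\le\frac{1+\eta}{1-\eta}\qquad\text{for every }j.$$

Second, for one $T$ at a time, add the elements of $T$ independently, each with probability $p=1-e^{-r_T}$. For every fixed $C$, the resulting random subset $T(p)$ satisfies

$$\mathbf E[h(C\cup T(p))]\ge(1-p)h(C)+p\,h(C\cup T).$$

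This standard inequality [17] follows by summing marginal values in a fixed order. Afterwards the indices $j$ appear independently, each with probability at most $\gamma_1=1-e^{-(1+\eta)/(1-\eta)}$. We raise all these probabilities to $\gamma_1$.

Third, replace the weights by $1/m$. The uniform weight vector is the average of the cyclic shifts of $w$, so Jensen's inequality applies.

Thus $B_{m,\gamma_1}$ dominates $f_0(P)$ conditioned on any good $y$. For the other $y$ we use $f_0(P)\le1$. Hence $f_0(P)$ is dominated by a variable that equals $B_{m,\gamma_1}$ with probability $1-\eta$ and equals one otherwise.

As $\eta\to0$, we have $\gamma_1\to1-1/e<\gamma$. So for sufficiently small $\eta$,

$$(1-\eta)\mathbf P\{B_{m,\gamma_1}\ge i/m\}+\eta\le\mathbf P\{B_{m,\gamma}\ge i/m\}\qquad(i=1,\dots,m).$$

It follows that $B_{m,\gamma}\succeq f_0(P)$, which proves Proposition 3.1(c). $\square$

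**Remark 5.3.** The algorithms use equal weights, while the hardness result allows arbitrary ones. Optimizing the weights therefore improves none of the thresholds in Proposition 3.3. Value-at-risk does not respect second-order dominance, so those thresholds do not cover it.

## 6. Related work

Maehara [1] introduced CVaR maximization for stochastic submodular utilities and observed that the auxiliary function in (2) is submodular for each fixed parameter. Zhou and Tokekar [18] search over this parameter and run the greedy algorithm, obtaining a single set with a guarantee that involves curvature and an additive term. Wu and Küçükyavuz [19] give an exact method for a class of such utilities.

Ohsaka and Yoshida [3] introduced portfolios for the CVaR of influence spread. Wilder [4] obtained the ratio $1-1/e$, up to an additive error, for general monotone submodular utilities. Soma and Yoshida [5] gave an online version. These results compete with the best unrestricted portfolio, which is a stronger benchmark than ours, but the number of sets depends on the accuracy. To our knowledge, no matching bounds for a prescribed number of sets have been published.

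For the worst case over scenarios, mixed strategies are computed by Krause, Roper, and Golovin [20], Chen et al. [21], and Kawase and Sumita [22]. In that problem one target value serves all scenarios. For other risk measures the targets differ between scenarios and are unknown, which is why (4) treats their distributions as variables.

Barman, Fawzi, and Fermé [23] use the convex order and a generalization of Feige's reduction to show that a Poisson variable determines the approximability of concave coverage problems. Our results have a similar form. However, the utilities here are arbitrary monotone submodular functions given by an oracle, and the hardness argument controls the joint distribution of $m$ separately budgeted sets.
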